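# Order-Optimal Time Partitions for Non-overlapping Schwarz Algorithms in Parabolic PDE-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwarz algorithms in time for parabolic optimal control are usually run on subintervals of equal length. We ask how much is gained by making the lengths slightly unequal. We treat the unrelaxed, one-level, non-overlapping algorithms, in continuous time, for linear tracking problems with unconstrained distributed control. Let $K$ be the number of subintervals, $T$ the horizon and $\gamma$ the control cost, and assume that $\Lambda=T/\sqrt\gamma$ satisfies $1\le\Lambda=O(K)$. Allow the longest subinterval to be at most $1+\varepsilon\le2$ times the mean. For the best such partition, the worst-case number of iterations needed to halve the error has exact order $K\min\{\Lambda^2,\varepsilon^{-1/2}+(\Lambda\varepsilon)^{-2}\}$ over constant, self-adjoint, nonnegative spatial operators. Over time-dependent accretive operators it has exact order $K\min\{\Lambda^2,\varepsilon^{-1}\}$. Explicit partitions attain both orders. In particular, for a self-adjoint nonnegative operator with a zero eigenvalue and $\Lambda$ of order $K$, the optimal count is of order $K^3$ for equal lengths, $K^{3/2}$ for $\varepsilon=1/K$, and $K$ for fixed $\varepsilon>0$.

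## 1. Introduction

The optimality system of a parabolic control problem couples a state equation running forward in time with an adjoint equation running backward. Over a long horizon, solving for all times at once is expensive, and it is natural to cut the horizon into subintervals and give each to one processor. In the simplest such method, each subinterval receives the state from its left neighbor and the adjoint state from its right neighbor. Liu and Wang [1] call the additive and multiplicative versions without overlap ASN and MSN.

A related iteration was derived from multiple shooting by Heinkenschloss [2]. Convergence with two subintervals was proved by Gander and Kwok [3] and, through an energy identity, in [1]. Kwok [4] used energy estimates for Robin conditions, and Gander and Lu [5] compared several transmission conditions, again with two subintervals. The closest result for many subintervals is due to Lu and Vanzan [6]. For equal lengths and a spatial operator with positive eigenvalues, they bound the spectral radius below one independently of the number of subintervals, and they describe the limiting spectrum. Their bound tends to one as the smallest eigenvalue tends to zero. Slow convergence at a zero eigenvalue, which occurs with Neumann or periodic boundary conditions, was already noted in [1, 3].

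The energy identity of [1] shows the reason. Without diffusion, the error can leave only through the two ends of the horizon. The time that this takes should depend on where the interfaces are. We therefore ask: *if no subinterval may be longer than $(1+\varepsilon)T/K$, which partition needs the fewest iterations?* With a fixed time step, $\varepsilon$ is the permitted load imbalance. We know of no earlier work on this question.

Let $N$ be the number of iterations that halves every initial error. Assume $1\le\Lambda=T/\sqrt\gamma=O(K)$ and $0\le\varepsilon\le1$. We prove that, up to constant factors,

$$
\min_{\text{partitions}}\ \sup_{A}\ N\ \asymp\
\begin{cases}
K\min\{\Lambda^2,\ \varepsilon^{-1/2}+(\Lambda\varepsilon)^{-2}\}, & A=A^*\ge0\text{ constant},\\[2pt]
K\min\{\Lambda^2,\ \varepsilon^{-1}\}, & A(t)\text{ accretive},
\end{cases}
$$

where $A$ is the spatial operator. Equal lengths thus lose a factor of order $T^2/\gamma$ against a fixed imbalance. In the second class, the gain is achieved by letting the lengths increase linearly. In the first, one can do better with a tuned layer of shorter subintervals followed by a much gentler increase. We also determine the effect of a positive smallest eigenvalue, which gives matching upper and lower iteration bounds for the equal partitions of [6] in this parameter range.

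Several ideas come from elsewhere. For $A=0$ the iteration is a quantum walk with absorbing ends [7], and the cubic law for equal lengths parallels the narrow band-edge resonances of finite periodic media [8]. We use a discrete version of Wei's resolvent argument [9] and the dwell time of scattering theory [10]. The monotone energy of the Sonin–Pólya theorem [11] and Prüfer variables are classical. The tuned layer imitates the quarter-wave coating of optics.

Section 2 describes the algorithms, and Section 3 reduces the iteration count to a scalar differential equation. Section 4 analyzes graded partitions, and Section 5 proves the matching lower bounds. Examples and conclusions follow in Sections 6 and 7.

## 2. The Optimization Problem and its Time Domain Decomposition

As in the analysis of [1], space is discretized and time is continuous. States lie in a finite-dimensional complex space whose inner product is linear in the first argument. No constant below depends on the dimension. Let $A(t)$ be piecewise continuous and *accretive*, that is, $\operatorname{Re}\langle A(t)z,z\rangle\ge0$ for all $z$. We minimize

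$$
\frac12\int_0^T\big(\|Y-g\|^2+\gamma\|u\|^2\big)\,dt\qquad\text{subject to}\qquad Y'+AY=f-u,
$$

with $Y(0)$ given. The optimal control is $u=P/\gamma$, where

$$
Y'+AY+P/\gamma=f,\qquad P'-A^*P+Y=g,\qquad P(T)=0. \tag{2.1}
$$

Let $0=T_0<\dots<T_K=T$ with $K\ge2$. An ASN step solves (2.1) on every $(T_{j-1},T_j)$. It takes $Y(T_{j-1})$ and $P(T_j)$ from the neighbors' previous iterates, or from the data at $0$ and $T$.

Divide time by $\sqrt\gamma$ and put

$$
t_j=T_j/\sqrt\gamma,\qquad \ell_j=t_j-t_{j-1},\qquad \Lambda=T/\sqrt\gamma,\qquad \ell=\Lambda/K,\qquad \mathcal A=\sqrt\gamma\,A .
$$

The errors $y$ in $Y$ and $q$ in $P/\sqrt\gamma$ satisfy, on the $j$-th subinterval,

$$
y'=-\mathcal Ay-q,\qquad q'=\mathcal A^*q-y,\qquad y(t_{j-1})=y_{j-1},\quad q(t_j)=q_j, \tag{2.2}
$$

with $y_0=q_K=0$. This subinterval returns $y_j^+=y(t_j)$ and $q_{j-1}^+=q(t_{j-1})$. The iteration matrix $S$ maps $v=(y_j,q_j)_{j=1}^{K-1}$ to $(y_j^+,q_j^+)_{j=1}^{K-1}$. We use the norm $\|v\|^2=\sum(\|y_j\|^2+\|q_j\|^2)$.

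From (2.2),

$$
\begin{aligned}
(\|y\|^2)'&=-2\operatorname{Re}\langle y,q\rangle-2\operatorname{Re}\langle \mathcal Ay,y\rangle,\\
(\|q\|^2)'&=-2\operatorname{Re}\langle y,q\rangle+2\operatorname{Re}\langle \mathcal Aq,q\rangle,\\
\langle y,q\rangle'&=-\|y\|^2-\|q\|^2 .
\end{aligned}\tag{2.3}
$$

Set $d_j=2\int_{t_{j-1}}^{t_j}\operatorname{Re}(\langle \mathcal Ay,y\rangle+\langle \mathcal Aq,q\rangle)\,dt\ge0$. The first two identities give

$$
\|y_j^+\|^2+\|q_{j-1}^+\|^2+d_j=\|y_{j-1}\|^2+\|q_j\|^2 .
$$

Zero data therefore force the zero solution, so (2.2) is uniquely solvable. Summation gives the many-subinterval form of the identity in [1]:

$$
\|v\|^2-\|Sv\|^2=\|q_0^+\|^2+\|y_K^+\|^2+\sum_jd_j. \tag{2.4}
$$

Thus $\|S\|\le1$. We study

$$
N=\min\{n\ge1:\ \|S^n\|\le1/2\},
$$

so that $\|S^n\|\le2^{-\lfloor n/N\rfloor}$. We write $N_0$ for the value of $N$ in the scalar problem with $A=0$.

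The results also apply to MSN with two colors. Grouping the inputs of the odd and of the even subintervals gives $S=\begin{pmatrix}0&S_1\\S_2&0\end{pmatrix}$, and one MSN sweep is $S_1S_2$. Since $\|S^{2n+2}\|\le\|(S_1S_2)^n\|\le\|S^{2n}\|$, the number of sweeps differs from $N/2$ by at most one.

**Standing assumptions.** We fix $\ell_*>0$ and assume

$$
\Lambda\ge1,\qquad \ell\le\ell_*,\qquad 0\le\varepsilon\le1. \tag{2.5}
$$

A partition is *$\varepsilon$-balanced* if $0<\ell_j\le(1+\varepsilon)\ell$ for all $j$. The constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\ell_*$.

## 3. A Transfer Matrix Formulation of the Iteration Count

The first two results hold for every partition and do not use (2.5). Define

$$
\Psi=\Psi(S)=\min\{\|\mu v-Sv\|:\ |\mu|=1,\ \|v\|=1\}.
$$

**Lemma 3.1.** *We have $1/(2\Psi)\le N\le11/\Psi$.*

*Proof.* For a minimizing pair, $\|S^nv-\mu^nv\|\le n\Psi$, which gives the lower bound.

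For the upper bound we follow [9]. Let $\chi_n=\max\{0,\min\{n,2m-n\}\}$ and $u_n=\chi_nS^nv$, so that $u_{n+1}-Su_n=(\chi_{n+1}-\chi_n)S^{n+1}v$. Parseval's identity gives

$$
\tfrac23m^3\Psi^2\|S^{2m}v\|^2\le\Psi^2\sum\|u_n\|^2\le\sum\|u_{n+1}-Su_n\|^2\le2m\|v\|^2 .
$$

Take $m=\lceil2\sqrt3/\Psi\rceil$ and use $\Psi\le2$. ∎

For a constant scalar $\mathcal A=a\ge0$, solving (2.2) gives

$$
\begin{pmatrix}y_j^+\\q_{j-1}^+\end{pmatrix}=\begin{pmatrix}\alpha_j&-r_j\\r_j&\alpha_j\end{pmatrix}\begin{pmatrix}y_{j-1}\\q_j\end{pmatrix},\qquad
(\alpha_j,r_j)=\frac{(\sigma,\ \sinh\sigma\ell_j)}{\sigma\cosh\sigma\ell_j+a\sinh\sigma\ell_j}, \tag{3.1}
$$

where $\sigma=\sqrt{1+a^2}$. Unless stated otherwise we take $a=0$, so that $r_j=\tanh\ell_j$ and the matrix is a rotation.

Let $\mu=e^{i\theta}$, and allow arbitrary $y_0$ and $q_K$. The equations $y_j^+=\mu y_j$ and $q_{j-1}^+=\mu q_{j-1}$, for $1\le j\le K$, are equivalent to

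$$
\begin{pmatrix}y_j\\q_j\end{pmatrix}=\cosh\ell_j\begin{pmatrix}\bar\mu&-r_j\\-r_j&\mu\end{pmatrix}\begin{pmatrix}y_{j-1}\\q_{j-1}\end{pmatrix}. \tag{3.2}
$$

Replacing $\mu$ by $\bar\mu$ or $-\mu$ changes these matrices only by a fixed unitary conjugation and a sign. We may therefore take $0\le\theta\le\pi/2$. Put $s=\sin\theta$ and change unitarily to $X=(\xi,\eta)=(y+iq,\,-iy-q)/\sqrt2$. Then (3.2) becomes

$$
X_j=M_jX_{j-1},\qquad M_j=\cosh\ell_j\begin{pmatrix}\cos\theta&s+r_j\\-(s-r_j)&\cos\theta\end{pmatrix}\in SL_2(\mathbb R). \tag{3.3}
$$

Define the *dwell time*

$$
\mathcal D=\sup\frac{\sum_{j=0}^K|X_j|^2}{|X_0|^2+|X_K|^2},
$$

where the supremum is over all $\theta$ and all nonzero solutions of (3.3). Real solutions suffice.

**Theorem 3.2.** *For every partition, $\mathcal D/3\le N_0\le44\,\mathcal D$.*

*Proof.* Put $w=(y_0,q_K)$. The map $(v,w)\mapsto(v^+,q_0^+,y_K^+)$ is unitary. Writing $v^+=Sv+Bw$, we get $SS^*+BB^*=I$. Solutions of (3.2) correspond to solutions of $(\mu-S)v=Bw$, and unitarity gives $|X_0|^2+|X_K|^2=2|w|^2$.

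If $w=0$, then $X_0=0$ and hence $v=0$. So all eigenvalues of $S$ lie in the open unit disc, and

$$
\mathcal D=1+\Theta/2,\qquad \Theta=\max_{|\mu|=1}\|(\mu-S)^{-1}B\|^2 .
$$

With $Q=(\mu-S)^{-1}$ we have $QBB^*Q^*=\mu Q+\bar\mu Q^*-I$. Hence $\Theta\le2/\Psi$, and Lemma 3.1 gives $\mathcal D\le3N_0$.

Conversely, let $F(\mu)=B^*(\mu-S^*)^{-1}$, whose norm on the unit circle is at most $\sqrt\Theta$. For every vector $z$,

$$
\|z\|^2=\sum_{n\ge0}\|B^*S^{*n}z\|^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|F(e^{i\phi})z\|^2d\phi .
$$

Let $|\nu|=1$ and $f=(\nu-S^*)z$. Then $(\nu-\mu)F(\mu)z=F(\mu)f-F(\nu)f$. For $\mu=\nu e^{i\phi}$ with $|\phi|\le\pi$, this gives

$$
\|F(\mu)z\|^2\le\Theta\min\{\|z\|^2,\ \pi^2\|f\|^2/\phi^2\}.
$$

Integration yields $\|z\|^2\le2\Theta\|z\|\|f\|$. Thus $\Psi(S)=\Psi(S^*)\ge1/(2\Theta)$, and Lemma 3.1 finishes the proof. ∎

We now assume $\ell_j\le2\ell_*$ and rewrite (3.3) exactly as a differential equation. Set

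$$
\omega_j=\frac{s-r_j}{s+r_j},\qquad z_j=(s^2-r_j^2)\cosh^2\ell_j=1-\cos^2\theta\cosh^2\ell_j,
$$

$$
\tau_j=(s+r_j)\cosh\ell_j\,\frac{\arcsin\sqrt{z_j}}{\sqrt{z_j}},
$$

where the last quotient is continued analytically to $z_j\le0$. Then

$$
M_j=\exp\left(\tau_j\begin{pmatrix}0&1\\-\omega_j&0\end{pmatrix}\right),\qquad|\omega_j|\le1,\qquad\tau_j\asymp s+r_j .
$$

Put $x_j=\tau_1+\dots+\tau_j$ and call $[x_{j-1},x_j]$ the $j$-th *cell*. Then $X_j=X(x_j)$, where $X=(\xi,\eta)$ is continuous and

$$
\xi'=\eta,\qquad\eta'=-\omega_j\xi\qquad\text{on the }j\text{-th cell}. \tag{3.4}
$$

On each cell, $|X|$ varies by a bounded factor, and $\eta^2+\omega_j\xi^2$ is constant.

As a function of the length $l$, the coefficient $\omega=(s-\tanh l)/(s+\tanh l)$ satisfies

$$
-\frac{\partial\omega}{\partial\log l}=(1-\omega^2)\frac{l}{\sinh2l}\in[0,\tfrac12]. \tag{3.5}
$$

If $|\omega|\le4/5$ and $l\le2\ell_*$, then this quantity is at least $c$, and $s\asymp l$.

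## 4. Graded Partitions with Convergence Analysis

### 4.1. Increasing lengths and accretive operators

We begin with an explicit bound, which does not use (2.5). It is reminiscent of the fact that geometric reflection coefficients place the zeros of Szegő polynomials on a circle [12].

**Theorem 4.1.** *For every partition and every accretive $A(t)$, the spectral radius satisfies*

$$
\rho(S)^2\le\max_{1\le j<K}\frac{\tanh\ell_j}{\tanh\ell_{j+1}} .
$$

*Proof.* On the $j$-th subinterval put $\zeta=2t-t_{j-1}-t_j\in[-\ell_j,\ell_j]$, and consider

$$
(\cosh\ell_j+\cosh\zeta)\|y\|^2+2\sinh\zeta\,\operatorname{Re}\langle y,q\rangle-(\cosh\ell_j-\cosh\zeta)\|q\|^2 .
$$

By (2.3), all terms of its derivative cancel except those containing $\mathcal A$, which are nonpositive. Comparing the endpoints gives

$$
\operatorname{Re}\langle y,q\rangle(t_{j-1})+\operatorname{Re}\langle y,q\rangle(t_j)\le\coth\ell_j\,\big(\|y_{j-1}\|^2-\|y_j^+\|^2\big). \tag{4.1}
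$$

Let $Sv=\mu v$ with $v\ne0$. Put $w_j=\langle y_j,q_j\rangle$ for $0<j<K$, and $w_0=w_K=0$. On the $j$-th subinterval, $\langle y,q\rangle$ runs from $\bar\mu w_{j-1}$ to $\mu w_j$. The last identity in (2.3) gives $(\bar\mu-\mu)\sum w_j>0$. Hence $\sum w_j$ is purely imaginary, and some $y_j$ is nonzero.

The left sides of (4.1) therefore sum to zero, and

$$
|\mu|^2\sum_{j=1}^{K-1}\coth\ell_j\,\|y_j\|^2\le\sum_{j=1}^{K-1}\coth\ell_{j+1}\,\|y_j\|^2 . \qquad ∎
$$

This suggests the $\varepsilon$-balanced *linear partition*

$$
\ell_j=\ell\left(1+\varepsilon\,\frac{2j-K-1}{2K}\right). \tag{4.2}
$$

Since $S$ need not be normal, a bound on $N$ requires a further argument.

**Theorem 4.2.** *Assume (2.5), and let $A(t)$ be accretive. The equal partition has $N\lesssim K\Lambda^2$. For $\varepsilon>0$, the partition (4.2) has $N\lesssim K/\varepsilon$.*

*Proof.* Let $\|v\|=1$, $|\mu|=1$ and $\delta=\|\mu v-Sv\|$. By Lemma 3.1 it suffices to bound $\delta$ from below. Define $q_0=\bar\mu q_0^+$ and $y_K=\bar\mu y_K^+$. By (2.4),

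$$
\|q_0\|^2+\|y_K\|^2+\sum d_j\le2\delta .
$$

We first show that the Gram matrices

$$
\Gamma(y,q)=\begin{pmatrix}\|y\|^2&\langle y,q\rangle\\\langle q,y\rangle&\|q\|^2\end{pmatrix},\qquad\Gamma_j=\Gamma(y_j,q_j),
$$

nearly obey the recurrence for $A=0$. Let $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. By (2.3), $\Gamma'+J\Gamma+\Gamma J$ has $L^1$ norm at most $d_j$ on the $j$-th subinterval. Therefore

$$
\Gamma(y_j^+,q_j)=e^{-\ell_jJ}\,\Gamma(y_{j-1},q_{j-1}^+)\,e^{-\ell_jJ}+O(d_j).
$$

Replace $y_j^+$ by $\mu y_j$ and $q_{j-1}^+$ by $\mu q_{j-1}$. By Cauchy–Schwarz, the norms of the resulting errors sum to $O(\delta)$. Moreover, $\operatorname{diag}(\bar\mu,1)\,e^{-\ell_jJ}\operatorname{diag}(1,\mu)$ is the matrix in (3.2).

Pass to the coordinates of (3.3) and take real parts. We obtain real positive semidefinite matrices, still called $\Gamma_j$, with

$$
\Gamma_j=M_j\Gamma_{j-1}M_j^{\mathsf T}+E_j,\qquad
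\operatorname{tr}\Gamma_0+\operatorname{tr}\Gamma_K+\sum\|E_j\|\lesssim\delta,\qquad
\sum\operatorname{tr}\Gamma_j\ge1. \tag{4.3}
$$

For both partitions, $\omega_j$ is nonincreasing in $j$. Conservation of $\eta^2+\omega_j\xi^2$ on cells gives

$$
\Gamma_j^{22}+\omega_j\Gamma_j^{11}+\sum_{i=1}^{j-1}(\omega_i-\omega_{i+1})\Gamma_i^{11}=O(\delta),\qquad1\le j\le K. \tag{4.4}
$$

In particular, $\Gamma_j^{22}\le\Gamma_j^{11}+C\delta$.

Next let $G(x)$ be obtained by propagating $\Gamma_{j-1}$ along (3.4) through the $j$-th cell. Then $(G^{11})'=2G^{12}$ and $(G^{12})'=G^{22}-\omega_jG^{11}$, and the jumps of $G$ are the $E_j$. Consequently,

$$
\omega_1\le0\quad\Longrightarrow\quad\int_0^{x_K}\big(G^{22}+|\omega|G^{11}\big)\,dx+\sup|G^{12}|\lesssim\delta. \tag{4.5}
$$

If $\omega_K\ge1/4$, then (4.4) gives $\operatorname{tr}\Gamma_j\lesssim\delta$. If $\omega_1\le-1/4$, then (4.5) and $\tau_j\gtrsim\ell\ge1/K$ give $\sum\operatorname{tr}\Gamma_j\lesssim K\delta$. In both cases $\delta\gtrsim1/K$.

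Otherwise, (3.5) gives $\omega_1-\omega_K\le\frac12\log3$, so all $|\omega_j|\le4/5$. For the linear partition, (3.5) then gives $\omega_j-\omega_{j+1}\gtrsim\varepsilon/K$. Equation (4.4) with $j=K$ yields $\sum\Gamma_j^{11}\lesssim K\delta/\varepsilon$. Hence $\delta\gtrsim\varepsilon/K$.

For the equal partition, $\omega$ is constant and $x_K\asymp\Lambda$ in this remaining case. If $\omega\ge0$, all propagators of (3.4) have norm $O(\Lambda)$, so (4.3) gives $\operatorname{tr}\Gamma_j\lesssim\Lambda^2\delta$. If $\omega<0$, then (4.5) gives $\Gamma_j^{11}\lesssim\Lambda\delta$. Hence $\delta\gtrsim1/(K\Lambda^2)$. ∎

### 4.2. Self-adjoint operators and a quarter-wave layer

For constant self-adjoint operators, the count is determined by $N_0$ and the smallest eigenvalue.

**Theorem 4.3.** *Assume (2.5). Let $A=A^*\ge0$ be constant, with smallest eigenvalue $\lambda$, and let $\ell/2\le\ell_j\le2\ell$ for all $j$. Then*

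$$
\frac1N\asymp\frac1{N_0}+\min\Big\{1,\frac{\lambda T}{K}\Big\}.
$$

*Proof.* The matrix $S$ is the orthogonal sum of the scalar iteration matrices $S^{(a)}$, where $a$ runs over the eigenvalues of $\mathcal A$. Put $\kappa=\min\{1,a\ell\}$. The coefficients in (3.1) satisfy

$$
1-\alpha_j^2-r_j^2=\frac{2a}{a+\sigma\coth\sigma\ell_j}\asymp\kappa,
$$

so $\|S^{(a)}\|\le1-c\kappa$.

Since $(\sigma\ell_j)^2=\ell_j^2+(a\ell_j)^2$, these coefficients are smooth functions of $(\ell_j,a\ell_j)\in[0,2\ell_*]\times[0,2]$. Hence $\|S^{(a)}-S^{(0)}\|\le C\kappa$ when $a\ell\le1$. The same bound is trivial when $a\ell>1$.

Thus $\Psi(S^{(a)})\ge c\kappa$ and $|\Psi(S^{(a)})-\Psi(S^{(0)})|\le C\kappa$. Together these give $\Psi(S^{(a)})\asymp\Psi(S^{(0)})+\kappa$. Minimize over $a$ and apply Lemma 3.1. ∎

We now improve on the linear partition. For a positive integer $m\le K/2$, put $L=m\ell$ and define

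$$
\cosh\ell_j=\cos\frac{\pi}{2m}\,\cosh\beta\quad(j\le m),\qquad
\ell_j=\beta\Big(1+\frac{j-m}{KL^4}\Big)\quad(j>m), \tag{4.6}
$$

with $\beta$ chosen so that $\sum\ell_j=\Lambda$. At the critical value $s=\tanh\beta$, the first $m$ cells hold exactly a quarter of a wavelength of (3.4).

**Theorem 4.4.** *Assume (2.5). There is a constant $L_0$ such that, for $L\ge L_0$, the partition (4.6) exists, has lengths in $[\ell/2,2\ell]$, and satisfies*

$$
\max_j\frac{\ell_j}{\ell}\le1+C\Big(\frac1{\Lambda L}+\frac1{L^4}\Big),\qquad N_0\lesssim KL^2 .
$$

*Proof.* Let $\beta\in[\ell/2,2\ell]$. Since $1-\cos(\pi/2m)\asymp\ell^2/L^2$, the length $\ell_1$ is well defined for large $L$, and $0\le\beta-\ell_1\lesssim\ell/L^2$. Hence

$$
\sum\ell_j=K\beta+O(L^{-1}+\Lambda L^{-4}).
$$

As $\Lambda\ge2L$, the intermediate value theorem provides $\beta$, and the bounds on the lengths follow.

By Theorem 3.2, it remains to prove $\sum|X_j|^2\lesssim KL^2$ for real solutions with $|X_0|^2+|X_K|^2=1$. Put $\omega=(s-\tanh\beta)/(s+\tanh\beta)$. By (3.5), the $\omega_j$ are nonincreasing, and

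$$
\omega\le\omega_1=\dots=\omega_m\le\omega+CL^{-2},\qquad\omega-L^{-4}\le\omega_j\le\omega\quad(j>m).
$$

Let $e_j$ be the value of $\eta^2+\omega_j\xi^2$ on the $j$-th cell. Then

$$
e_j-e_{j+1}=(\omega_j-\omega_{j+1})\xi_j^2\ge0. \tag{4.7}
$$

In particular $e_j\le1$ and $\eta_j^2\le1+\xi_j^2$, so we only need to bound $\sum\xi_j^2$.

If $\omega\ge L^{-2}$, then $\xi_j^2\le1/\omega_j\le2L^2$. If $\omega_1\le0$, then $\xi^2$ is convex, so $|\xi|\le1$. We may therefore assume $\omega<L^{-2}$ and $\omega_1>0$. Then all $|\omega_j|\lesssim L^{-2}$, so $s\asymp\ell$ and $x_m\asymp L$. With $\kappa=\sqrt{\omega_1}\lesssim1/L$, we have on the layer $[0,x_m]$

$$
\xi(x)=\xi_0\cos\kappa x+\eta_0\,\frac{\sin\kappa x}{\kappa},\qquad|\xi|\lesssim L .
$$

If $\omega\le0$, convexity of $\xi^2$ on $[x_m,x_K]$ extends this bound to all cells.

It remains to treat $0<\omega<L^{-2}$, where we use the tuning. By (4.6),

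$$
\cos\kappa\tau_1=\cos\frac\pi{2m}\,\cos\theta\cosh\beta,\qquad
(\cos\theta\cosh\beta)^2=1-\omega(s+\tanh\beta)^2\cosh^2\beta=1-O(\omega\ell^2).
$$

The Chebyshev polynomial of degree $m$ maps $\cos\kappa\tau_1$ to $\cos\kappa x_m$ and vanishes at $\cos(\pi/2m)$. Its derivative is bounded by $m^2$ on $[-1,1]$. Hence $|\cos\kappa x_m|\lesssim\omega L^2$. It follows that $|\eta_m|\lesssim L^{-1}+\omega L^2$, and so

$$
e_{m+1}\le\eta_m^2+\omega\xi_m^2\lesssim L^{-2}+\omega L^2 .
$$

If $\omega\ge2L^{-4}$, then for $j>m$ we have $\omega_j\ge\omega/2$, and $\xi_j^2\le2e_{m+1}/\omega\lesssim L^2$.

If $\omega<2L^{-4}$, then $e_{m+1}\lesssim L^{-2}$ and $e_K\ge-L^{-4}$. By (3.5), $\omega_j-\omega_{j+1}\gtrsim1/(KL^4)$ for $m<j<K$. Summing (4.7) gives

$$
\sum_{m<j<K}\xi_j^2\lesssim KL^4(e_{m+1}-e_K)\lesssim KL^2 . \qquad ∎
$$

## 5. Lower Bounds for Arbitrary Partitions

Throughout this section, (2.5) holds and the partition is $\varepsilon$-balanced. First,

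$$
N_0\ge\lfloor K/2\rfloor. \tag{5.1}
$$

Indeed, an error at the middle interface spreads by one interface per step. By (2.4), it keeps its norm until it reaches an end.

For finer bounds, put $\bar\ell=(1+\varepsilon)\ell$ and $\bar r=\tanh\bar\ell$. Parametrize $\theta$ by $k\in(0,k_*]$ through

$$
\frac{s-\bar r}{s+\bar r}=k^2 .
$$

The constant $k_*\le1/2$ is chosen so that $s$ stays bounded away from $1$. Then $s\asymp\tau_j\asymp\ell$ and $d\theta/dk\asymp\ell k$. The function $V$, equal to $\omega_j-k^2$ on the $j$-th cell, satisfies $0\le V\le2(\bar r-r_j)/s$ there. Hence

$$
\int_{x_{j-1}}^{x_j}V\,dx\lesssim\bar\ell-\ell_j,\qquad\sum_j(\bar\ell-\ell_j)=\varepsilon\Lambda. \tag{5.2}
$$

For a nonzero real solution, introduce Prüfer variables by $k\xi=R\sin\varphi$ and $\eta=R\cos\varphi$. Then

$$
\varphi'=k+\frac Vk\sin^2\varphi,\qquad|(\log R)'|\le\frac V{2k}. \tag{5.3}
$$

Let $a,b$ be indices with $b-a\ge K/3$. For $\sqrt\varepsilon\le k\le k_*$, the increment of $\varphi$ over $[x_a,x_b]$ lies between $ck\Lambda$ and $Ck\Lambda$. So there is a constant $C_0>1$ such that, whenever

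$$
\sqrt\varepsilon+\Lambda^{-1}\le k_0\le k_*/C_0, \tag{5.4}
$$

the solution with $X_a=(0,1)$ and $\varphi(x_a)=0$ satisfies

$$
\varphi(x_b)\big|_{k=C_0k_0}-\varphi(x_b)\big|_{k=k_0}\ge4\pi k_0\Lambda\ge4\pi. \tag{5.5}
$$

**Lemma 5.1.** *Assume (5.4) and $b-a\ge K/3$. Let $W$ be a positive diagonal matrix of determinant one. For some $k\in[k_0,C_0k_0]$, there is a nonzero real solution with*

$$
\sum_{j=a}^b|X_j|^2\gtrsim\frac K{k_0}\big(|WX_a|^2+|WX_b|^2\big).
$$

*Proof.* Let $\Phi(\theta)=WM_b\cdots M_{a+1}W^{-1}$. Let

$$
\psi=\arg\big(\Phi_{11}+\Phi_{22}+i(\Phi_{21}-\Phi_{12})\big)
$$

be a continuous choice of the rotation angle in its polar decomposition. A positive definite matrix turns each vector by less than $\pi/2$. Apply this to the positive polar factor, and to the diagonal change from $WX$ to $(k\xi,\eta)$. By (5.5), $\psi$ changes by at least $4\pi k_0\Lambda-2\pi\ge k_0\Lambda$ in absolute value over a $\theta$-interval of length $O(\ell k_0^2)$. Hence $|\psi'|\gtrsim K/k_0$ at some $\theta$.

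At this $\theta$, let $u_1,u_2$ be orthonormal right singular vectors of $\Phi$. Then

$$
\psi'=\sum_{i=1}^2\frac{\det(\Phi u_i,\Phi'u_i)}{|u_i|^2+|\Phi u_i|^2}. \tag{5.6}
$$

To verify this, multiply by constant rotations so that $\Phi=\operatorname{diag}(p,1/p)$ at this point. Both sides then equal $(\Phi'_{21}-\Phi'_{12})/(p+1/p)$.

Take the solution with $X_a=W^{-1}u_i$. Since $W$ and all $M_j$ have determinant one, the product rule gives

$$
|\det(\Phi u_i,\Phi'u_i)|=\Big|\sum_{j=a+1}^b\det(X_j,M_j'X_{j-1})\Big|\lesssim\sum_{j=a}^b|X_j|^2,
$$

where we used $\|M_j'\|=\cosh\ell_j$. One of the two terms in (5.6) now proves the claim. ∎

**Theorem 5.2.** *Under (2.5), every $\varepsilon$-balanced partition satisfies*

$$
N_0\gtrsim K\min\{\Lambda^2,\ \varepsilon^{-1/2}+(\Lambda\varepsilon)^{-2}\}.
$$

*Proof.* We show that

$$
N_0\gtrsim\frac K{\sqrt\varepsilon+\Lambda^{-1}}\qquad\text{and}\qquad N_0\gtrsim\frac K{(\Lambda\varepsilon+\Lambda^{-1})^2}. \tag{5.7}
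$$

The second bound proves the theorem when $\varepsilon\le\Lambda^{-2}$. The two together prove it when $\varepsilon\ge\Lambda^{-2}$.

Take $k_0=\sqrt\varepsilon+\Lambda^{-1}$ for the first bound and $k_0=2(\Lambda\varepsilon+\Lambda^{-1})$ for the second. In either case, if $k_0>k_*/C_0$, the bound follows from (5.1). Otherwise (5.4) holds. The first bound then follows from Theorem 3.2 and Lemma 5.1 with $a=0$, $b=K$ and $W=I$.

For the second, take $X_0=(0,1)$. By (5.5), we can choose $k\in[k_0,C_0k_0]$ so that $\varphi(x_K)$ is a multiple of $\pi$. Since $k\ge\varepsilon\Lambda$, equations (5.2) and (5.3) give $R\asymp1$ everywhere. In particular $|X_K|\asymp1$.

Because $\varphi'\ge k$, the set where $|\sin\varphi|\le\delta$ has measure at most $\delta\varphi(x_K)/k\lesssim\delta\Lambda$. For a small constant $\delta$, this is less than $x_K/2$. Therefore

$$
\ell\sum_j|X_j|^2\gtrsim\int_0^{x_K}\xi^2dx\gtrsim\Lambda/k^2 .
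$$

Thus $\mathcal D\gtrsim K/k_0^2$, and Theorem 3.2 applies. ∎

A time-dependent operator can be worse than $A=0$, because strong damping can cut off a tuned layer.

**Theorem 5.3.** *Under (2.5), for every $\varepsilon$-balanced partition there is a piecewise constant scalar $A(t)\ge0$ with $N\gtrsim K\min\{\Lambda^2,\varepsilon^{-1}\}$.*

*Proof.* Put $k_0=C_1(\sqrt\varepsilon+\Lambda^{-1})$, with a large constant $C_1$. We need $N\gtrsim K/k_0^2$, and by (5.1) we may assume (5.4).

Choose an integer $n\asymp1/(k_0\ell)$ such that any $n$ consecutive cells have total length at least $\pi/k_0$, for all $k\le k_*$. Since $k_0\ell\ge C_1/K$, taking $C_1$ large ensures $n\le K/6$.

The first third of the cells contains at least $K/(6n)$ disjoint blocks of $n$ cells. By (5.2), one of these blocks satisfies

$$
\sum_{\text{block}}(\bar\ell-\ell_j)\le6n\varepsilon\ell\lesssim k_0 .
$$

Let $a$ be the index of its right end. Similarly, let $b$ be the index of the left end of such a block in the last third. Lemma 5.1 with $W=\operatorname{diag}(k_0^{1/2},k_0^{-1/2})$ gives a solution with

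$$
\sum_{j=a}^b|X_j|^2\gtrsim\frac K{k_0^2}\big(R(x_a)^2+R(x_b)^2\big).
$$

By (5.3), on each chosen block $R$ varies by a bounded factor and $\xi$ has a zero. At such a zero, $|X|=R$. Hence there are indices $a'\le a$ and $b'\ge b$ with $|X_{a'}|\lesssim R(x_a)$ and $|X_{b'}|\lesssim R(x_b)$.

Let $\widetilde S$ be the iteration matrix for $A=0$ on the partition $(\ell_{a'+1},\dots,\ell_{b'})$. By Theorem 3.2, its iteration count satisfies $\widetilde N\gtrsim K/k_0^2$.

Now take $A=0$ on $(T_{a'},T_{b'})$ and $A=\lambda$ elsewhere. As $\lambda\to\infty$, the matrices (3.1) of the outer subintervals tend to zero. In the limit, $y_{a'}$ and $q_{b'}$ remain zero if they start at zero, and the interfaces between them evolve by $\widetilde S$. Since $\|\widetilde S^{\widetilde N-1}\|>1/2$, we have $\|S^{\widetilde N-1}\|>1/2$ for large $\lambda$. Thus $N\ge\widetilde N$. ∎

We can now answer the question of the introduction.

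**Theorem 5.4.** *Assume (2.5). With minima over all $\varepsilon$-balanced partitions into $K$ subintervals,*

$$
\min\ \sup_{A=A^*\ge0\ \mathrm{constant}}N\asymp K\min\{\Lambda^2,\ \varepsilon^{-1/2}+(\Lambda\varepsilon)^{-2}\}, \tag{5.8}
$$

$$
\min\ \sup_{A(t)\ \mathrm{accretive}}N\asymp K\min\{\Lambda^2,\ \varepsilon^{-1}\}. \tag{5.9}
$$

*Formula (5.8) also holds without the supremum, for each constant $A=A^*\ge0$ with a zero eigenvalue.*

*Proof.* Theorems 4.2 and 5.3 give (5.9). If a constant self-adjoint $A$ has a zero eigenvalue, then $S^{(0)}$ is a direct summand of $S$. So $N\ge N_0$, and Theorem 5.2 gives the lower bound in (5.8).

For the upper bound, the equal partition always gives $N\lesssim K\Lambda^2$. For $\varepsilon>0$, put

$$
L_1=C_2\big(\varepsilon^{-1/4}+(\Lambda\varepsilon)^{-1}\big),\qquad m=\lceil L_1/\ell\rceil,
$$

with a large constant $C_2$. If $m\le K/2$, the partition (4.6) is $\varepsilon$-balanced, and Theorems 4.3 and 4.4 give $N\lesssim KL_1^2$. If $m>K/2$, then $\Lambda\lesssim L_1$, and the equal partition gives the same bound. ∎

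## 6. Examples

These examples are consequences of the analysis. We report no numerical experiments.

**Example 1 (a zero eigenvalue).** Let $\ell\asymp1$, so that the horizon grows with the number of processors. Theorem 5.4 gives the following optimal orders of $N$.

| Imbalance $\varepsilon$ | Neumann heat equation | Worst accretive $A(t)$ |
|---|---|---|
| $0$ | $K^3$ | $K^3$ |
| $K^{-3/2}$ | $K^2$ | $K^{5/2}$ |
| $K^{-1}$ | $K^{3/2}$ | $K^2$ |
| fixed, positive | $K$ | $K$ |

The third row corresponds to one spare processor. Start from $K-1$ equal subintervals, add a processor, and repartition so that no subinterval exceeds the old length. For the Neumann problem, the count falls from order $K^3$ to order $K^{3/2}$, and no such repartition achieves a smaller order.

**Example 2 (a positive smallest eigenvalue).** For equal lengths and constant $A=A^*\ge0$ with smallest eigenvalue $\lambda$, Theorems 4.3 and 5.4 give

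$$
N\asymp\min\Big\{\frac{KT^2}{\gamma},\ 1+\frac K{\lambda T}\Big\}.
$$

With (4.2) and a fixed $\varepsilon>0$, the first entry becomes $K$. Grading therefore changes the order when $\lambda T\ll1$ and $T^2\gg\gamma$. The one-dimensional test in [1] has $\lambda T\approx4\pi^2$ and lies outside this regime.

**Example 3 (a bad arrangement).** Let $K=4n$ and $0<\varepsilon\le1/2$. Give the first and last $n$ subintervals length $(1+\varepsilon)\ell$, and the middle $2n$ length $(1-\varepsilon)\ell$. Then

$$
N_0\gtrsim\exp(c\sqrt\varepsilon\,\Lambda).
$$

To prove this, we may assume that $\sqrt\varepsilon\Lambda$ is large. Let $s$ range over the middle third of $[\tanh((1-\varepsilon)\ell),\tanh((1+\varepsilon)\ell)]$. On the outer cells, $\omega_j=-\kappa^2$ with $\kappa\asymp\sqrt\varepsilon$. The solution with $X_0=(1,\kappa)$ thus has $\eta_n>0$ and $\xi_n=e^{\kappa x_n}\ge e^{c\sqrt\varepsilon\Lambda}$.

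Over the next $n$ cells it oscillates and gains the phase $n\arcsin\sqrt{z_{n+1}}$. Here $z_{n+1}\asymp\varepsilon\ell^2$, and $z_{n+1}$ at least doubles over the range of $s$. The phase gain therefore varies by at least $c\sqrt\varepsilon\Lambda>2\pi$, so $\xi_{2n}=0$ for some $s$. By symmetry, $\xi$ is then odd about $x_{2n}$, and $|X_K|=|X_0|$. Theorem 3.2 gives the claim.

## 7. Conclusions

For weakly dissipative problems, the placement of the interfaces determines the order of the ASN and two-color MSN iteration counts. Under (2.5), we found the best order for every load imbalance up to a factor of two, for constant self-adjoint nonnegative operators and for time-dependent accretive ones. The optimal orders are attained by explicit partitions that depend only on $T$, $\gamma$, $K$ and $\varepsilon$, and the subdomain solvers and transmission conditions are unchanged.

The lower bounds concern the unrelaxed one-level iterations. They do not limit methods with overlap, relaxation, Krylov acceleration or a coarse space. Our constants depend on the bound $\ell_*$ for $T/(K\sqrt\gamma)$, and we have not treated time discretization. In particular, it remains to determine how finely a time grid must resolve the lengths in (4.6) to retain their advantage.
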